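\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}

\title[Gaussian free energies without derivatives]{Comparison of Gaussian free energies\\ without derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short elementary proof of a known inequality: the quenched free energy of a finite centered Gaussian vector, with arbitrary positive weights, is nondecreasing in the $L^2$ distances between its components. The proof combines an algebraic identity with Lindeberg's replacement of summands. It uses no derivatives, integration by parts or covariance matrices, and it applies directly to degenerate vectors. As examples we recover the thermodynamic limit for the Sherrington--Kirkpatrick model and for the GREM with infinitely many levels of Boccagna and Gabrielli.
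\end{abstract}

\maketitle

\section{Introduction}

Gaussian comparison inequalities order the expectations of a nonlinear function of two Gaussian vectors by looking only at second moments. The classical ones are due to Slepian \cite{Sl}, Sudakov \cite{Su}, Fernique \cite{F} and Kahane \cite{K}. For mean field spin glasses the relevant function is the logarithm of the partition function. By comparing a system with two independent subsystems, Guerra and Toninelli \cite{GT} proved that the quenched free energy per site of the Sherrington--Kirkpatrick model \cite{SK} converges. Their argument was extended in \cite{CDGG} to a class of models containing the Generalized Random Energy Model (GREM, \cite{D}) with finitely many levels.

The comparison used in these works requires equal variances. The main theorem of Boccagna and Gabrielli \cite[Theorem 2.7]{BG} does not. It states that, for centered Gaussian vectors $X,Y$ in $\mathbb R^n$ and weights $w_i>0$,
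\[
\E(X_i-X_j)^2\le \E(Y_i-Y_j)^2\quad\forall\, i,j
\quad\Longrightarrow\quad
\E\log\sum_{i}w_i\ex^{X_i}\le \E\log\sum_{i}w_i\ex^{Y_i}\,.
\]
They apply it to a GREM with infinitely many levels. As they point out, the inequality had been obtained by Chatterjee \cite{C} on the way to the Sudakov--Fernique inequality. His proof is the simplest earlier one that we know, and the same approach is followed in the recent accounts \cite{BSS,GS}. The proofs in \cite{BG} and \cite{C} have the same steps. One differentiates an expectation along a Gaussian path, integrates by parts in $\mathbb R^n$, computes a Hessian, and rearranges the resulting covariances into distances.

We prove the inequality without these steps. The product of the partition functions of a Hamiltonian and of its opposite is a weighted sum of hyperbolic cosines of energy differences, and the mean of this sum is visibly increasing in the distances. For a small Hamiltonian the normalized product is close to $1$, where the logarithm is almost linear, so that the inequality holds up to a fourth order error. A Gaussian vector is a sum of $m$ independent pieces of size $m^{-1/2}$. Exchanging the pieces one at a time, we make a total error of order $1/m$.

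The exchange of summands is Lindeberg's idea \cite{L,T}. It was applied to spin glass free energies in \cite{C2}, together with a third order Taylor expansion, in order to prove universality. In our setting it amounts to walking in finitely many steps along the usual interpolating path. Symmetrization and the use of two replicas are also standard devices. Our contribution is to combine them through the identity \eqref{identity}, which takes the place of both the integration by parts and the Taylor expansion in $\mathbb R^n$. We are not aware of an earlier proof along these lines. The theorems themselves are not new.

\smallskip

The paper is organized as follows.

In Section 2 we fix the notation, recall for comparison the proof by interpolation, and give the new proof. The latter is entirely contained in Lemma \ref{lem:identity} and in the proof of Theorem \ref{main}.

In Section 3 we deduce the existence of the thermodynamic limit in the two examples of \cite{BG}.

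In the Appendix we check that the condition on the distances is necessary if the inequality is to hold for all weights.

\section{The comparison inequality}

\subsection{The interpolation method}

Fix $w_1,\dots,w_n>0$. For $x\in\mathbb R^n$ we set
\begin{equation}\label{deff}
f(x)\coloneqq\log\sum_{i=1}^n w_i\ex^{x_i}\,,\qquad
\mu_i(x)\coloneqq\frac{w_i\ex^{x_i}}{\sum_{j=1}^n w_j\ex^{x_j}}\,.
\end{equation}
The numbers $\mu_i(x)$ are positive and sum to one. Since $|f(x)-f(0)|\le\max_i|x_i|$, the function $f$ is integrable under every Gaussian law. To a centered Gaussian vector $X$ we associate the pseudometric
\[
d_X(i,j)\coloneqq\sqrt{\E\left[(X_i-X_j)^2\right]}\,.
\]

The proofs in \cite{BG,C} rest on the interpolation formula
\begin{equation}\label{old}
\frac{\mathrm d}{\mathrm dt}\,\E\left[f(Z(t))\right]
=\frac12\sum_{i,j}\big(\E[X_iX_j]-\E[Y_iY_j]\big)\,
\E\left[\frac{\partial^2 f}{\partial x_i\partial x_j}(Z(t))\right],
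\end{equation}
where $Z(t)=\sqrt t\,X+\sqrt{1-t}\,Y$ with $X,Y$ independent. In \cite{C} it is derived from the multivariate Gaussian integration by parts lemma. In \cite{BG} it is derived from the Fourier representation of the density, with a regularization for degenerate vectors. A further computation then gives the sign of the right hand side. We shall not use \eqref{old}.

\subsection{Symmetry and metrics}

For $x,z\in\mathbb R^n$ define
\begin{equation}\label{defU}
U_x(z)\coloneqq\sum_{i,j=1}^n\mu_i(x)\mu_j(x)\big(\cosh(z_i-z_j)-1\big)\ \ge 0\,.
\end{equation}

\begin{lemma}\label{lem:identity}
For all $x,z\in\mathbb R^n$,
\begin{equation}\label{identity}
f(x+z)+f(x-z)-2f(x)=\log\big(1+U_x(z)\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{deff} we have $\ex^{f(x\pm z)-f(x)}=\sum_i\mu_i(x)\ex^{\pm z_i}$. The product of these two sums is $\sum_{i,j}\mu_i(x)\mu_j(x)\ex^{z_i-z_j}$. Symmetrizing in $i$ and $j$ turns it into $1+U_x(z)$.
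\end{proof}

A centered Gaussian vector $A$ has the same law as $-A$. Hence \eqref{identity} gives
\begin{equation}\label{sym}
\E\left[f(x+A)\right]=f(x)+\frac12\,\E\left[\log\big(1+U_x(A)\big)\right].
\end{equation}
Only the differences $A_i-A_j$ appear on the right. This is why no condition on the variances will be needed.

\subsection{The metric condition}

\begin{theorem}[\cite{BG,C}]\label{main}
Let $X,Y$ be centered Gaussian vectors in $\mathbb R^n$, possibly degenerate, and let $f$ be as in \eqref{deff}. If
\begin{equation}\label{cond}
d_X(i,j)\le d_Y(i,j)\qquad\forall\, i,j\,,
\end{equation}
then $\E\left[f(X)\right]\le\E\left[f(Y)\right]$.
\end{theorem}

\begin{proof}
Fix an integer $m\ge1$ and put $A\coloneqq X/\sqrt m$, $B\coloneqq Y/\sqrt m$. A centered Gaussian variable $G$ of variance $v$ has $\E[\cosh G]=\ex^{v/2}$, so \eqref{cond} gives $\E[U_x(A)]\le\E[U_x(B)]$ term by term. The power series of $\cosh$ gives
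\[
U_x(B)\le \frac{U_x(Y)}{m}\le \frac Mm\,,\qquad M\coloneqq\max_{i,j}\cosh(Y_i-Y_j)\,,
\]
and $\E[M^2]<\infty$ since Gaussian variables have all exponential moments. From \eqref{sym} and the bounds $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$ we get, for every $x\in\mathbb R^n$,
\begin{equation}\label{step}
\E[f(x+A)]-\E[f(x+B)]
\le\frac{\E[U_x(A)]-\E[U_x(B)]}{2}+\frac{\E[U_x(B)^2]}{4}
\le\frac{\E[M^2]}{4m^2}\,.
\end{equation}

Take copies $A^{(1)},\dots,A^{(m)}$ of $A$ and $B^{(1)},\dots,B^{(m)}$ of $B$, all independent, and let
\[
S_k\coloneqq\sum_{l\le k}A^{(l)}+\sum_{l>k}B^{(l)}\,,\qquad k=0,\dots,m\,.
\]
Then $S_m$ has the law of $X$ and $S_0$ has the law of $Y$. The sums $S_k$ and $S_{k-1}$ differ only in the $k$-th summand. Conditioning on the other $m-1$ summands and using \eqref{step} with $x$ equal to their sum, we obtain
\[
\E[f(X)]-\E[f(Y)]=\sum_{k=1}^m\E\left[f(S_k)-f(S_{k-1})\right]\le\frac{\E[M^2]}{4m}\,.
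\]
Since $M$ does not depend on $m$, we conclude by letting $m\to\infty$.
\end{proof}

\begin{remark}
Applying the theorem in both directions shows that $\E[f(X)]$ depends on $X$ only through $d_X$, which is \cite[Lemma 2.6]{BG}. As in \cite{C}, we may also apply it to $\beta X,\beta Y$ with $w_i=\ex^{\beta b_i}$, divide by $\beta$ and let $\beta\to\infty$. Under \eqref{cond} this gives $\E[\max_i(X_i+b_i)]\le\E[\max_i(Y_i+b_i)]$ for every $b\in\mathbb R^n$, which is Vitale's form \cite{V} of the Sudakov--Fernique inequality.
\end{remark}

\begin{remark}
The proof also yields the error bound for $f$ obtained in \cite{C}. Drop \eqref{cond} and let $\delta\coloneqq\max_{i,j}\big(d_X^2(i,j)-d_Y^2(i,j)\big)$. For every $x$,
\[
\E[U_x(A)]-\E[U_x(B)]\le\max_{i,j}\Big(\ex^{d_X^2(i,j)/(2m)}-\ex^{d_Y^2(i,j)/(2m)}\Big)=\frac{\delta}{2m}+O(m^{-2})\,.
\]
Inserting this in the first inequality of \eqref{step} and summing as before, we find $\E[f(X)]-\E[f(Y)]\le\delta/4$.
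\end{remark}

\section{Examples}

We now recover the two applications in \cite{BG}. The strategy is that of \cite{GT,BG}, and we state once the part common to both models. For each $N\ge1$ let $H_N$ be a centered Gaussian vector indexed by a finite nonempty set $\Sigma_N$, and write $d_N\coloneqq d_{H_N}$. For a fixed $\beta>0$ let
\[
Z_N\coloneqq\sum_{\sigma\in\Sigma_N}\ex^{-\beta H_N(\sigma)}\,,\qquad P_N\coloneqq\E\left[\log Z_N\right].
\]

\begin{lemma}\label{lem:limit}
Assume that $|\Sigma_N|\le2^N$ and $\E[H_N(\sigma)^2]\le N$ for all $N$ and $\sigma$. Assume also that, whenever $N=N_1+N_2$ with $N_1,N_2\ge1$, there is a map $\sigma\mapsto(\sigma',\sigma'')$ from $\Sigma_N$ onto $\Sigma_{N_1}\times\Sigma_{N_2}$ such that
\begin{equation}\label{pyth}
d_{N_1}^2(\sigma',\tau')+d_{N_2}^2(\sigma'',\tau'')\le d_N^2(\sigma,\tau)\qquad\forall\,\sigma,\tau\in\Sigma_N\,.
\end{equation}
Then
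\[
\lim_{N\to\infty}\frac{P_N}{N}=\sup_N\frac{P_N}{N}\in\Big[0,\ \log2+\frac{\beta^2}{2}\Big]\,.
\]
\end{lemma}

\begin{proof}
Realize the Hamiltonians of the two subsystems independently, and put
\[
X_\sigma\coloneqq-\beta H_{N_1}(\sigma')-\beta H_{N_2}(\sigma'')\,,\qquad Y_\sigma\coloneqq-\beta H_N(\sigma)\,.
\]
Then \eqref{pyth} says that $d_X\le d_Y$, and surjectivity gives $\sum_\sigma\ex^{X_\sigma}\ge Z_{N_1}Z_{N_2}$. Theorem \ref{main} with unit weights yields $P_{N_1}+P_{N_2}\le P_N$. By Fekete's lemma on superadditive sequences, $P_N/N$ converges to its supremum. Keeping a single term of $Z_N$ shows that $P_N\ge0$, while Jensen's inequality gives $P_N\le\log\E[Z_N]\le N(\log2+\beta^2/2)$.
\end{proof}

\subsection{The Sherrington--Kirkpatrick model}

Here $\Sigma_N=\{-1,1\}^N$ and
\[
H_N(\sigma)\coloneqq-\frac1{\sqrt N}\sum_{i,j=1}^NJ_{i,j}\sigma_i\sigma_j\,,
\]
with independent standard Gaussian couplings $J_{i,j}$. Each energy has variance $N$, and $d_N^2(\sigma,\tau)=2N(1-q^2)$, where $q\coloneqq N^{-1}\sum_i\sigma_i\tau_i$ is the overlap. Let $\sigma'$ consist of the first $N_1$ spins and $\sigma''$ of the other $N_2$. The corresponding overlaps satisfy $Nq=N_1q'+N_2q''$. By convexity $Nq^2\le N_1(q')^2+N_2(q'')^2$, which is \eqref{pyth}. Lemma \ref{lem:limit} therefore gives the convergence of the free energy per site $-P_N/(\beta N)$, first proved in \cite{GT}.

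\subsection{The Generalized Random Energy Model}

\subsubsection{The model}
Let $(\gamma_i)_{i\ge1}$ and $(a_i)_{i\ge1}$ satisfy
\begin{equation}\label{hyp}
\gamma_i>0\,,\qquad a_i>0\,,\qquad\sum_{i=1}^\infty\gamma_i=\sum_{i=1}^\infty a_i=1\,.
\end{equation}
These are the hypotheses (H1) and (H2) of \cite{BG}, where the branching rates are $\alpha_i=2^{\gamma_i}$. Put $k_i(N)\coloneqq\lfloor N\gamma_i\rfloor$ and $K_N\coloneqq\sum_ik_i(N)\le N$. A configuration $\sigma\in\Sigma_N$ is a sequence of blocks $\sigma_i\in\{-1,1\}^{k_i(N)}$, all but finitely many of them empty. It has $K_N$ spins in total. The prefixes $\sigma_{\le i}\coloneqq(\sigma_1,\dots,\sigma_i)$ are the nodes at level $i$ of the GREM tree, and
\[
H_N(\sigma)\coloneqq-\sqrt{K_N}\sum_{i\,:\,k_i(N)>0}\ve_i(\sigma_{\le i})\,.
\]
The variables $\ve_i(\sigma_{\le i})$, one for each such level and each prefix, are independent centered Gaussians of variance $a_i$. Therefore $\E[H_N(\sigma)^2]\le N$ and
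\begin{equation}\label{dgrem}
d_N^2(\sigma,\tau)=2K_N\sum_{i\in D_N(\sigma,\tau)}a_i\,,
\end{equation}
where $D_N(\sigma,\tau)\coloneqq\{i: k_i(N)>0,\ \sigma_{\le i}\ne\tau_{\le i}\}$.

\subsubsection{Thermodynamic limit}

\begin{theorem}[{\cite[Theorem 3.4]{BG}}]
Under \eqref{hyp}, for every $\beta>0$,
\[
\lim_{N\to\infty}\Big(-\frac{P_N}{\beta K_N}\Big)=\inf_N\Big(-\frac{P_N}{\beta N}\Big)\,,
\]
and this value is finite.
\end{theorem}

\begin{proof}
Let $N=N_1+N_2$, so that $k_i(N_1)+k_i(N_2)\le k_i(N)$ for all $i$. In each block $\sigma_i$ call $\sigma_i'$ the first $k_i(N_1)$ spins and $\sigma_i''$ the next $k_i(N_2)$, and discard what is left. This maps $\Sigma_N$ onto $\Sigma_{N_1}\times\Sigma_{N_2}$.

A level that is nonempty in a subsystem is nonempty in the full system, and two prefixes that differ in a subsystem differ in the full system. Thus $D_{N_1}(\sigma',\tau')$ and $D_{N_2}(\sigma'',\tau'')$ are contained in $D_N(\sigma,\tau)$. Since $K_{N_1}+K_{N_2}\le K_N$, formula \eqref{dgrem} gives \eqref{pyth}, and Lemma \ref{lem:limit} applies. It remains to note that $K_N/N=\sum_i\lfloor N\gamma_i\rfloor/N\to\sum_i\gamma_i=1$, by dominated convergence.
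\end{proof}

\section*{Appendix}

In \cite[Lemma 2.8]{BG}, condition \eqref{cond} is shown to be optimal for the sign of the integrand in the interpolation formula. It is also optimal for the inequality itself, in the following sense. This fact is not used above.

\begin{lemma}
Let $X,Y$ be centered Gaussian vectors in $\mathbb R^n$. If $\E[f(X)]\le\E[f(Y)]$ for every choice of positive weights, then \eqref{cond} holds.
\end{lemma}

\begin{proof}
When the weights sum to one we have $|f(x)|\le\max_l|x_l|$. Given $i\ne j$, the inequality thus extends by dominated convergence to $w_i=w_j=1/2$, with the other weights equal to zero. For this choice
\[
f(x)=\frac{x_i+x_j}{2}+\log\cosh\frac{x_i-x_j}{2}\,.
\]
Hence $\psi(d_X(i,j))\le\psi(d_Y(i,j))$, where $\psi(r)\coloneqq\E[\log\cosh(rG/2)]$ and $G$ is a standard Gaussian variable. The function $\psi$ is strictly increasing on $[0,\infty)$, and the claim follows.
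\end{proof}

\end{document}
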